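\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{^\intercal}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{The Natural Gradient of Multinomial Logistic Regression in Nearly Linear Time\\
\small{through complex points of the generative manifold}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Natural gradient descent for multinomial logistic regression (MLR) owes its Fisher efficiency to the Fisher matrix of the conditional model. This matrix is dense, and its entries are integrals over the whole feature space. S\'anchez-L\'opez and Cerquides \cite{dsngd} reach linear cost by using the Fisher matrix of the joint model instead. However, the two metrics can differ by a factor exponential in the number $d$ of features.

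We prove that the conditional metric itself can be inverted in nearly linear time when the features are independent, naive Bayes, or a mixture of a few product distributions. (i) For a fixed number $s$ of classes, the Fisher matrix is within a factor $1\pm\varepsilon$ of a block diagonal matrix plus a matrix of rank $(B\log(dA/\varepsilon))^{O(s)}$. Here $B$ bounds the effect of one feature on the logits and $A$ bounds their mean. This matrix is built and factored deterministically in $d\,(B\log(dA/\varepsilon))^{O(s)}$ operations, whatever the condition number. (ii) On the joint manifold, a factor close to $s-1$ is attained at a cost polynomial in $s$. Outside that manifold the same task is NP-hard. Features may be discrete, continuous or mixed.

To obtain these results we write the conditional metric as an integral of generative metrics at complex parameters, and we show that polylogarithmically many of them suffice. The resulting stochastic algorithm converges and is Fisher efficient.
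\end{abstract}

\section{Introduction}

MLR predicts a class $y\in\{1,\dots,s\}$ from features $x=(x_1,\dots,x_d)$. Its parameter $\eta\in\R^k$ is chosen to minimize the expected log-loss $\mathbb L(\eta)=\E\,l(\eta,x,y)$, where $l(\eta,x,y)=-\log P_\eta(y\mid x)$. Stochastic gradient descent (SGD) spends $O(k)$ operations per observation, but it slows down when $\mathbb L$ is ill conditioned. Amari's stochastic natural gradient descent (SNGD) \cite{amari} corrects this with the update
\begin{equation}\label{eq:sngd}
\eta_{t+1}=\eta_t-\gamma_t H(\eta_t)^{-1}\nabla l(\eta_t,x_t,y_t),
\end{equation}
where $H$ is the Fisher matrix of $P_\eta(y\mid x)$ averaged over the features. For MLR this matrix is also the Hessian of $\mathbb L$. Two obstacles stand between equation~\ref{eq:sngd} and an algorithm with the cost of SGD:
\begin{enumerate}
\item[i)] $H$ is a dense $k\times k$ matrix, so even writing it down is too expensive, and
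\item[ii)] its entries are $d$-dimensional integrals dominated by the points near the decision boundaries, and those points can be exponentially rare.
\end{enumerate}

Dual stochastic natural gradient descent (DSNGD) \cite{dsngd} avoids both by changing the metric. It works on the manifold of joint distributions $P(y,x)$, where dual coordinates make natural gradients cheap. The change has a price. Section~\ref{sec:example} gives a naive Bayes model with three classes on which the condition number left by DSNGD is exponential in $d$.

Our objective is to show that the generative model gives cheap access to $H$ itself. We prove that $H$ is block diagonal plus a matrix of polylogarithmic rank, up to an arbitrarily small \emph{relative} error in every direction, and that this representation is computable in nearly linear time (Theorem~\ref{thm:main}). To our knowledge, a natural gradient of this accuracy and cost was previously available only for Gaussian and similar rotation invariant inputs.

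Obstacle i) is removed by evaluating the generative model at complex parameters. Obstacle ii) is removed by placing these parameters on a contour through a saddle point. The main work is to prove that cancellation along this contour is mild in every direction of the parameter space, and that very little of the contour matters.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:fisher} relates the two metrics. Section~\ref{sec:complexity} contains the algorithms and their limits, and Section~\ref{sec:convergence} proves convergence and efficiency.

\section{Related work}\label{sec:related}

\subsection{Dual stochastic natural gradient descent}

When the class conditionals belong to one exponential family, the class posterior is an MLR model \cite{banerjee}. The joint distributions then form a dually flat manifold \cite{dsngd}. Let $G_\zeta$ be its Fisher matrix. The DSNGD direction equals $G_{\zeta_t}^{-1}\nabla l$, computed in expectation coordinates, where $\zeta_t$ is an auxiliary convergent sequence. The idea of stabilizing the algorithm by evaluating the metric on a separate sequence comes from \cite{csngd}, and we use it in Section~\ref{sec:convergence}. Linear cost and convergence are established in \cite{dsngd} for a discrete feature space, and continuous and mixed features are left as future work.

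\subsection{Structured Fisher matrices}

For Gaussian inputs, rotation invariance makes the Fisher matrix a low rank modification of the input covariance. Yang and Amari \cite{yang} used this to compute natural gradients of perceptrons in time linear in the input dimension. The Newton--Stein method \cite{erdogdu} uses the same structure for generalized linear models; outside the Gaussian case it has an approximation error that the user cannot reduce. A related approximation, diagonal plus rank one, goes back to H\'ajek's work on rejective sampling \cite{hajek}.

Quasi-diagonal and Kronecker factored metrics \cite{ollivier,martens} are cheap, but carry no general relative error guarantee. Sketching \cite{pilanci} has such a guarantee for arbitrary data, at a cost at least quadratic in $k$. Recent stochastic Newton methods aim at linear amortized cost \cite{godichon}. Averaged SGD \cite{polyak} is asymptotically efficient at linear cost, although its initial phase still depends on the conditioning.

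\subsection{Expectations under product distributions}

Computing the expected output of a logistic model exactly is \#P-hard, even with independent features \cite{vdb}. Dynamic programming approximates related knapsack sums in time polynomial in $d$ and $1/\varepsilon$ \cite{dyer}. This does not suffice here: there are $k^2$ entries, and entrywise accuracy does not control small eigenvalues.

Our proof draws on the saddle point method \cite{daniels} and on Hal\'asz's treatment of level sets of characteristic functions \cite{halasz}. The closest algorithmic idea is the Fourier sparsity of sums of independent lattice vectors, exploited by Diakonikolas, Kane and Stewart \cite{dks}. In our setting the weights are arbitrary real vectors, and a whole matrix is needed to relative accuracy.

\subsection{Stochastic approximation}

Section~\ref{sec:convergence} uses special cases of two classical results. Below, $\E_t$ is the conditional expectation given the $t$-th field of a filtration $\F_t$.

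\begin{theorem}[Robbins--Siegmund \cite{rs}]\label{thm:rs}
Let $U_t,a_t,b_t\ge0$ be $\F_t$-measurable, with $\E_tU_{t+1}\le U_t-a_t+b_t$. Almost surely on $\{\sum b_t<\infty\}$, $U_t$ converges and $\sum a_t<\infty$.
\end{theorem}

\begin{theorem}[Fabian \cite{fabian}]\label{thm:fabian}
Let $U_{t+1}=(I-\Gamma_t/t)U_t+\Phi_tV_t/t$, where $\Gamma_t$, $\Phi_t$ and $V_{t-1}$ are $\F_t$-measurable and $\E_tV_t=0$. Assume that $\E_tV_tV_t\T$ is bounded, that $|V_t|^2$ is uniformly integrable, and that almost surely $\Gamma_t\to I$, $\Phi_t\to\Phi$ and $\E_tV_tV_t\T\to V$, with $\Phi$ and $V$ constant. Then $\sqrt t\,U_t$ converges in law to $\mathcal N(0,\Phi V\Phi\T)$.
\end{theorem}

\section{The conditional metric from generative metrics}\label{sec:fisher}

We first fix the model. Then we write its Fisher matrix as a contour integral, choose the contour, and reduce the integral to a short sum. In this section the constant $C$, which may change from line to line, and the constants in $O(\cdot)$ depend only on $s$.

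\subsection{The model and its Fisher matrix}

Feature $x_j$ enters through a statistic $T_j(x_j)\in\R^{n_j}$. Put $T=(1,T_1,\dots,T_d)$ and $m=s-1$. The logits and the class probabilities are
\[
u(x)=\eta T(x)=\alpha+\sum_{j=1}^d w_j(x_j)\in\R^m,\qquad
q_y(u)=\frac{e^{u_y}}{\sum_{c=1}^s e^{u_c}},
\]
where $w_j=\beta_jT_j$ and $u_s=0$. Let $e_1,\dots,e_m$ be the canonical basis of $\R^m$ and let $e_s=0$. When the features have distribution $Q$, the Fisher matrix is
\begin{equation}\label{eq:H}
H(\eta,Q)=\sum_{a<b}(e_a-e_b)(e_a-e_b)\T\otimes M_{ab},\qquad
M_{ab}=\E_Q[q_aq_b\,TT\T].
\end{equation}
This is the Hessian of $\mathbb L$ for every distribution of the labels. It is linear in $Q$, so in this section we take $Q$ to be a product distribution. Define
\[
K(\theta)=\log\E_Q\,e^{\theta\T u},\qquad N(\theta)=\E_Q[e^{\theta\T u}\,TT\T].
\]
For real $\theta$, write $\E_\theta$ for the expectation under the product distribution $e^{\theta\T u-K(\theta)}Q$. This distribution lies in the exponential family generated by $Q$ and $T$, and $N(\theta)$ collects its partition function, expectation parameters and Fisher matrix. We also use $N(\theta)$ for complex $\theta$.

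\begin{definition}\label{def:regular}
Let $A,B\ge1$. The pair $(\eta,Q)$ is $(A,B)$-regular if the following hold for every real $\theta$ with $|\theta|<3$.
\begin{description}
\item[R.1] $N(\theta)$ is finite and $|\E_\theta u|\le A$.
\item[R.2] $\E_\theta\big[g^2e^{|w_j-\E_\theta w_j|/B}\big]\le3\,\E_\theta g^2$ for every $j$ and every affine function $g$ of $T_j$.
\end{description}
\end{definition}

For categorical or bounded features it is enough that $|u(x)|\le A$ and $|w_j(x_j)-w_j(x_j')|\le B$. No condition is placed on the probabilities, so categories may be arbitrarily rare.

For a scalar statistic with centered version $Z$, condition \textbf{R.2} holds with $B\ge c|\beta_j|$ as soon as $\E_\theta e^{|Z|/c}\le\frac32$ and $\E_\theta[Z^2e^{|Z|/c}]\le\frac32\E_\theta Z^2$. Hence it holds for
\begin{itemize}
\item a normal feature of variance $\sigma^2$, if $B\ge C|\beta_j|\sigma$;
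\item a Poisson feature of mean $\lambda$, if $B\ge C|\beta_j|\big(1+\sqrt{\lambda e^{3|\beta_j|}}\big)$;
\item an exponential feature of rate at least $6|\beta_j|$, if $B\ge C$.
\end{itemize}

For the rest of the section fix a regular pair, two classes $a<b$ and $0<\varepsilon\le\frac12$, and set
\[
\Lambda=B\log(12dA/\varepsilon).
\]
The letter $f$ stands for a function $v\T T$ with $v$ real, so that $v\T M_{ab}v=\E_Q[q_aq_bf^2]$.

\subsection{An integral over complex parameters}

For a probability vector $p\in\R^s$ let $\theta(p)=e_a+e_b-2\sum_yp_ye_y$. Its norm is at most $\sqrt6$. For $\omega\in\C^m$ put $\omega_s=-\sum_{y\le m}\omega_y$ and $z_y(\omega)=2p_y+\ii\omega_y$.

\begin{proposition}\label{prop:integral}
If every $p_y$ is positive, then
\begin{equation}\label{eq:integral}
M_{ab}=\frac1{(2\pi)^m}\int_{\R^m}\prod_{y=1}^s\Gamma(z_y(\omega))\;N(\theta(p)-\ii\omega)\,d\omega .
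\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:integral}. The integrand oscillates, and for a poor choice of $p$ it is exponentially larger than the integral. The right scale is
\[
K^*=\min_pK(\theta(p)).
\]
The next result shows that at this scale cancellation costs only a factor $e^{C\Lambda}$, simultaneously for all $f$. It is the reason why no condition number appears later.

\begin{proposition}\label{prop:lower}
For every real $\theta$ with $|\theta|<3$ and every $f$,
\[
e^{K^*}\,\E_\theta f^2\le e^{C\Lambda}\,\E_Q[q_aq_bf^2].
\]
\end{proposition}

The proof is in Appendix~\ref{app:lower}.

\subsection{The relevant frequencies}

Fix a real $\theta$ with $|\theta|\le\sqrt6$. Let $\mu$ and $\Sigma$ be the mean and covariance of $u$ under $\E_\theta$. Define
\[
\|\omega\|^2=\omega\T(\Sigma+B^2I)\omega,\qquad
\Psi(\omega)=\Big(\sum_{j=1}^d\big(1-|\E_\theta e^{\ii\omega\T w_j}|^2\big)\Big)^{1/2}.
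\]
Apart from a linear phase, $N(\theta-\ii\omega)$ varies on the unit scale of $\|\cdot\|$. A full grid at that scale may need $d^{m/2}$ points. However, the integrand is negligible where $\Psi$ is large, and the remaining set is small and easy to find.

\begin{proposition}\label{prop:freq}
The following statements hold.
\begin{enumerate}
\item[(a)] For real $\omega$, $\big|\E_\theta[e^{-\ii\omega\T u}f^2]\big|\le(d+1)\,e^{1-\Psi(\omega)^2/2}\,\E_\theta f^2$.
\item[(b)] For real $\xi$ with $\|\xi\|\le\frac12$, $K(\theta+\xi)\le K(\theta)+\xi\T\mu+1$.
\item[(c)] For $R\ge1$, the set $\{\omega:|\omega|\le R,\ \Psi(\omega)\le R\}$ is covered by $O((BR^2)^m)$ boxes with disjoint interiors and $\|\cdot\|$-radius at most $1/(8s)$, all inside a cube of side $2R$ centered at $0$. The boxes are found with $O((BR^2)^m\log(2dBR))$ evaluations of $\Psi$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:freq}.

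\subsection{A short sum of generative metrics}

\begin{theorem}\label{thm:sum}
There are $r=O(\Lambda^{5m})$ points $\theta_i\in\C^m$ and coefficients $c_i\in\C$ such that
\[
(1-\varepsilon)M_{ab}\preceq\operatorname{Re}\sum_{i=1}^rc_iN(\theta_i)\preceq(1+\varepsilon)M_{ab}.
\]
They are computed with $O(\Lambda^{3m+1})$ evaluations of $K$, $\nabla K$, $\nabla^2K$ and $\Psi$, and $O(\Lambda^{10m})$ further operations.
\end{theorem}

\begin{proof}
\emph{The contour.} By \textbf{R.1}, the convex function $p\mapsto K(\theta(p))$ is $2A$-Lipschitz. The ellipsoid method minimizes it within $1$ using $O(\Lambda)$ evaluations. Mix the result with the uniform probability vector, giving the latter weight $1/A$. We obtain $p$ and $\theta=\theta(p)$ with
\[
p_y\ge\frac1{sA},\qquad K(\theta)\le K^*+4 .
\]
Fix $f$ and write $\mathcal E=\E_Q[q_aq_bf^2]$. Proposition~\ref{prop:integral} gives
\[
\mathcal E=\int e^{-\ii\omega\T\mu}J(\omega)\,d\omega,\qquad
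J(\omega)=\frac{\prod_y\Gamma(z_y(\omega))}{(2\pi)^m}\,\E_Q\big[e^{\theta\T u-\ii\omega\T(u-\mu)}f^2\big].
\]
We construct a quadrature rule for this integral that does not depend on $f$ and has error at most $\varepsilon\mathcal E$.

\emph{Truncation.} Stirling's formula, applied to $\Gamma(1+z)$, gives
\begin{equation}\label{eq:gamma}
|\Gamma(z)|\le Ce^{-|\operatorname{Im}z|}/|z|\qquad\text{for }-\tfrac12\le\operatorname{Re}z\le3 .
\end{equation}
Together with Propositions~\ref{prop:lower} and \ref{prop:freq}(a), this yields for real $\omega$
\[
|J(\omega)|\le\exp\big(C\Lambda-|\omega|-\Psi(\omega)^2/2\big)\,\mathcal E .
\]
Let $R$ be a large enough multiple of $\Lambda$. Then the integral of $|J|$ outside the $O(\Lambda^{3m})$ boxes of Proposition~\ref{prop:freq}(c) is at most $\varepsilon\mathcal E/2$.

\emph{Polynomial approximation.} Cut each box by the hyperplanes
\[
\omega_y=\pm\tfrac14p_y(5/4)^n,\qquad 1\le y\le s,\quad n\ge0 .
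\]
Only $O(\Lambda)$ of them meet the box, so there are $O(\Lambda^m)$ cells, each with $O(1)$ facets. Triangulate the cells, obtaining $O(\Lambda^{4m})$ simplices in total. Any two points $\omega^0,\omega$ of one simplex satisfy
\[
\|\omega-\omega^0\|\le\frac1{4s},\qquad|\omega_y-\omega^0_y|\le\tfrac14|z_y(\omega^0)|\quad(1\le y\le s).
\]
For complex $\lambda$ with $|\lambda|\le2$, let $\omega^\lambda=\omega^0+\lambda(\omega-\omega^0)$ and $\xi=\operatorname{Im}\omega^\lambda$. Then $|\xi|\le\|\xi\|\le1/(2s)$. Moreover $|z_y(\omega^\lambda)|\ge p_y$ and $-\frac12\le\operatorname{Re}z_y(\omega^\lambda)\le3$. Equation~\ref{eq:gamma} and Propositions~\ref{prop:freq}(b) and \ref{prop:lower} give
\[
|J(\omega^\lambda)|\le(CA)^s\,e^{K(\theta+\xi)-\xi\T\mu}\,\E_{\theta+\xi}f^2\le e^{C\Lambda}\mathcal E .
\]
By Cauchy's estimate in $\lambda$, the Taylor polynomial of $J$ of degree $\nu$ at $\omega^0$ approximates $J$ on the simplex within $2^{-\nu}e^{C\Lambda}\mathcal E$.

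\emph{Quadrature.} The factor $e^{-\ii\omega\T\mu}$ may oscillate rapidly, so we absorb it into the weights, as in hyperinterpolation \cite{sloan}. On a simplex $\Delta$ take a rule with $O(\nu^m)$ nodes $\omega^i$ and weights $\kappa_i\ge0$ that is exact in degree $2\nu$. A product of Fej\'er rules in collapsed coordinates has these properties. Let $P$ be the $L^2(\Delta)$ projection of $e^{-\ii\omega\T\mu}$ onto the polynomials of degree at most $\nu$. For every such polynomial $g$,
\[
\int_\Delta e^{-\ii\omega\T\mu}g(\omega)\,d\omega=\sum_i\kappa_iP(\omega^i)g(\omega^i).
\]
Also $\sum_i\kappa_i|P(\omega^i)|\le\operatorname{vol}\Delta$, by Cauchy--Schwarz and exactness for $|P|^2$. Hence the same formula, applied to $J$, has error at most $2^{1-\nu}e^{C\Lambda}\mathcal E\operatorname{vol}\Delta$. The total volume is at most $(2R)^m$, so some $\nu=O(\Lambda)$ makes the total error at most $\varepsilon\mathcal E/2$.

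The rule has $O(\Lambda^{5m})$ nodes, and $J(\omega^i)$ is $v\T N(\theta-\ii\omega^i)v$ times a scalar independent of $v$. Taking real parts proves the inequality. Finally, each $P$ solves a linear system of size $O(\nu^m)$. The entries of that system are integrals over a simplex of monomials times exponentials, which integration by parts gives in closed form. This fits within $O(\Lambda^{10m})$ operations.
\end{proof}

The dimensions $n_j$ play no role in Theorem~\ref{thm:sum}. Taking $d=1$, the theorem applies to arbitrarily dependent features, with $B$ measuring the fluctuation of the whole logit vector. Independence allows $B$ to refer to a single feature, and it makes each $N(\theta_i)$ cheap.

\section{Computational complexity}\label{sec:complexity}

From now on the dimensions $n_j$ are bounded by a constant, so $k=O(sd)$. As in \cite{dsngd}, we count arithmetic operations on real numbers. Elementary functions, $\Gamma$, and the diagonalization of a matrix of fixed size have unit cost. So do the one-feature transforms $\E_Q[e^{\theta\T w_j}(1,T_j)(1,T_j)\T]$. These are finite sums for categorical features and have closed forms for normal, Poisson and exponential ones.

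\subsection{Example}\label{sec:example}

We first check that the joint metric cannot replace $H$. Take three equally likely classes and $d$ conditionally independent bits. Each bit has mean $1/3$ in classes $1$ and $2$, and mean $2/3$ in class $3$. Definition~\ref{def:regular} holds for each class with $B=2$ and $A=O(d)$.

Let the auxiliary sequence of DSNGD converge to this distribution, as recommended in \cite{dsngd}. Near the solution, the algorithm is governed by $G^{-1}H$. The largest and smallest nonzero eigenvalues of this matrix are the extreme values of
\[
\frac{\E\Var(f_y(x)\mid x)}{\min_g\E(f_y(x)-g(x))^2},
\]
where $f_1,f_2,f_3$ are affine and not all equal, and $g$ is affine.

For $f_y=1_{y=1}$ the numerator is $\E[q_1(1-q_1)]\ge1/6$ and the denominator is at most $2/9$. For $f_y=1_{y=3}$ the numerator is at most the Bhattacharyya coefficient $(8/9)^{d/2}$. To bound the denominator, let $g_y$ be the mean of $g$ in class $y$. The variance of $g$ in class $1$ is at least $2(g_3-g_1)^2/d$, so the denominator is at least
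\[
\tfrac13\Big((1-g_3)^2+g_1^2+\tfrac2d(g_3-g_1)^2\Big)\ge\frac1{9d}.
\]
The condition number of DSNGD is therefore at least $(9/8)^{d/2}/(12d)$. The next theorem brings it down to $(1+\varepsilon)/(1-\varepsilon)$.

\subsection{A fixed number of classes}

\begin{theorem}\label{thm:main}
Fix $s$. Let $Q$ be a mixture of a fixed number of product distributions, each forming an $(A,B)$-regular pair with $\eta$, and assume $\E_QTT\T\succ0$. Let $H=H(\eta,Q)$, $0<\varepsilon\le\frac12$ and $\Lambda=B\log(12dA/\varepsilon)$. There is a symmetric matrix $\widehat H=D+USU\T$ with
\[
(1-\varepsilon)H\preceq\widehat H\preceq(1+\varepsilon)H,
\]
where $D$ is block diagonal, with one block for the intercepts and one for each feature, and $U$ has $O(\Lambda^{5(s-1)})$ columns.

A deterministic algorithm builds and factors $\widehat H$ in $O(d\Lambda^{10(s-1)})$ operations. Afterwards, for any gradient $g$, it computes $\widehat H^{-1}g$ in $O(d\Lambda^{5(s-1)})$ operations. In the Fisher norm $|v|_H=(v\T Hv)^{1/2}$,
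\[
|\widehat H^{-1}g-H^{-1}g|_H\le2\varepsilon\,|H^{-1}g|_H .
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:sum} to every mixture component and every pair of classes, and substitute the results in equation~\ref{eq:H}. All terms of that equation are positive semidefinite, so the relative error is preserved. The last inequality of the statement follows. Each evaluation required by Theorem~\ref{thm:sum} costs $O(d)$.

Consider one matrix $N(\theta)$. Put $T_0=1$ and $w_0=\alpha$, and let $\varphi_j=\E e^{\theta\T w_j}$ and $b_j=\E[e^{\theta\T w_j}T_j]$. By independence, for $i\ne j$ the block $(i,j)$ of $N(\theta)$ is
\[
b_ib_j\T\prod_{n\ne i,j}\varphi_n .
\]
If no $\varphi_j$ vanishes, these are the off-diagonal blocks of $(\prod_n\varphi_n)cc\T$, where $c_j=b_j/\varphi_j$. If some $\varphi_i$ vanishes, only block row $i$ and block column $i$ can be nonzero, and each has rank at most one off the diagonal. In both cases $N(\theta)$ is block diagonal plus a symmetric matrix of rank at most two, found in $O(d)$ operations. Taking real parts at most doubles the rank, and the Kronecker products in equation~\ref{eq:H} preserve it. This gives $\widehat H=D+USU\T$ with $r=O(\Lambda^{5m})$ columns.

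The matrix $D$ need not be invertible, so we factor $\widehat H$ by block elimination (compare \cite{gill}). Let $U_j$ be the rows of $U$ in block $j$. The first pivot $P=D_0+U_0SU_0\T$ is positive definite because $\widehat H$ is. The Schur complement has the same form on the remaining blocks, with $S$ replaced by $S-SU_0\T P^{-1}U_0S$. Each elimination costs $O(r^2)$, for a total of $O(dr^2)$. Storing each pivot and each matrix $SU_j\T$, forward and backward substitution carry a single vector of length $r$ and cost $O(dr)$.
\end{proof}

For categorical features and bounded parameters, the cost is $k$ times a power of $\log(k/\varepsilon)$. The parameter $\eta$ need not be related to $Q$, so the theorem gives Newton directions for $\mathbb L$ under any distribution of the labels.

\subsection{Many classes on the joint manifold}

The exponent in Theorem~\ref{thm:main} grows with $s$. On the joint manifold of \cite{dsngd}, where the feature distribution and the logits come from the same point, this growth can be traded for a factor $s-1$. We use two-class submodels, a device familiar from the estimation of MLR \cite{begg}.

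\begin{theorem}\label{thm:many}
Let $P(y,x)=\pi_yQ_y(x)$, with each $Q_y$ a product distribution, have posterior $P_\eta(y\mid x)$. Let $Q=\sum_y\pi_yQ_y$ and assume $\E_QTT\T\succ0$. Assume that, for all $a<b$, the two-class model with logit $u_a-u_b$ is $(A,B)$-regular under $Q_a$ and under $Q_b$. Then a block diagonal plus low rank matrix $\widehat H$ with
\[
(1-\varepsilon)H(\eta,Q)\preceq\widehat H\preceq(1+\varepsilon)(s-1)H(\eta,Q)
\]
is built and factored in $O(ds^5\Lambda^{10})$ operations, with a constant independent of $s$.
\end{theorem}

\begin{proof}
Write $P_y$ for the density of $\pi_yQ_y$. Let a direction $v$ change the logits by $f_1,\dots,f_s$, with $f_s=0$. Then
\[
v\T Hv=\int\min_c\sum_yP_y(f_y-c)^2=\sum_{a<b}\int\frac{P_aP_b}{\sum_yP_y}(f_a-f_b)^2 .
\]
Define $H_{ab}$ by
\[
v\T H_{ab}v=\int\min_c\sum_{y\in\{a,b\}}P_y(f_y-c)^2=\int\frac{P_aP_b}{P_a+P_b}(f_a-f_b)^2 .
\]
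Comparing the right-hand expressions gives $H\preceq\sum_{a<b}H_{ab}$. Using in every pair the value $c$ that is optimal for all $s$ classes gives $\sum_{a<b}H_{ab}\preceq(s-1)H$.

Up to the factor $\pi_a+\pi_b$, the form $H_{ab}$ is the two-class Fisher form with logit $u_a-u_b$ under a mixture of $Q_a$ and $Q_b$, evaluated at $f_a-f_b$. Approximate it as in Theorem~\ref{thm:main} and sum over the pairs. The sum has blocks of size $O(s)$ and rank $r=O(s^2\Lambda^5)$, so elimination costs $O(dsr^2)$.
\end{proof}

\subsection{Limits}

The polynomial dependence on $B$ in Theorem~\ref{thm:main} and the restriction to the joint manifold in Theorem~\ref{thm:many} are both necessary.

\begin{proposition}\label{prop:limits}
The following hold for independent binary features.
\begin{enumerate}
\item[(a)] For $s=2$ there are models with arbitrarily large $B$ in which every $\widehat H$ satisfying $\frac12H\preceq\widehat H\preceq\frac32H$ differs from every diagonal matrix in rank $\Omega(B/\log B)$.
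\item[(b)] If $s$ is part of the input and $\eta$ is unrelated to $Q$, it is NP-hard to approximate a diagonal entry of $H$ within a factor $2^{d+s}$. This holds for uniform $Q$, with $A$ and $B$ polynomial in $d+s$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:limits}.

\section{Convergence and Fisher efficiency}\label{sec:convergence}

Let the observations $(x_t,y_t)$ be independent and identically distributed, with $\E|T|^2<\infty$ and $\E TT\T\succ0$. Let $\F_t$ be generated by the observations before time $t$. Assume that $\mathbb L$ has a minimizer $\overline\eta$ in the interior of a known compact box $\Theta$.

Let $Q_t$ be an $\F_t$-measurable model of the features. We require that it meets the hypotheses of Theorem~\ref{thm:main} for all $\eta\in\Theta$, with fixed $A$ and $B$, and that almost surely
\begin{equation}\label{eq:consistent}
H(\cdot,Q_t)\longrightarrow\nabla^2\mathbb L\quad\text{uniformly on }\Theta .
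\end{equation}
If the feature distribution is known and regular, $Q_t$ can be constant. For categorical features that are independent or naive Bayes, the smoothed counts that form the dual sequence of DSNGD provide such a $Q_t$.

\begin{definition}[Update]\label{def:update}
Let $\zeta_t$ be the point of $\Theta$ closest to $\eta_t$. Let $\widehat H_t$ be the matrix of Theorem~\ref{thm:main} for $(\zeta_t,Q_t)$ and $\varepsilon=1/(t+1)$. For $t\ge1$ set
\[
\eta_{t+1}=\eta_t-\frac1t\,\widehat H_t^{-1}\nabla l(\eta_t,x_t,y_t).
\]
\end{definition}

Whenever $\eta_t\in\Theta$, this is the SNGD step for the feature model $Q_t$, up to a relative error $2/(t+1)$.

\begin{theorem}\label{thm:online}
For fixed $s$, iteration $t$ costs $O\big(d\,(B\log(24dAt))^{10(s-1)}\big)$ operations, apart from the update of $Q_t$. From any initial point, $\eta_t\to\overline\eta$ almost surely, and
\[
\sqrt t\,(\eta_t-\overline\eta)\longrightarrow\mathcal N\big(0,\overline H^{-1}V\overline H^{-1}\big)
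\]
in law, where $\overline H=\nabla^2\mathbb L(\overline\eta)$ and $V$ is the covariance of $\nabla l(\overline\eta,x,y)$. If the labels follow the MLR model, the limit covariance is the Cram\'er--Rao bound $\overline H^{-1}$.
\end{theorem}

\begin{proof}
The cost is that of Theorem~\ref{thm:main}. The Hessian of $\mathbb L$ is bounded, continuous and positive definite, and $|\nabla l|\le2|T|$. By equation~\ref{eq:consistent}, almost surely the eigenvalues of all the $\widehat H_t$ lie in one compact subinterval of $(0,\infty)$. Taylor's inequality gives a constant $c$ with
\[
\E_t\mathbb L(\eta_{t+1})\le\mathbb L(\eta_t)-\frac{|\nabla\mathbb L(\eta_t)|^2}{t\,\lambda_{\max}(\widehat H_t)}+\frac{c}{t^2\lambda_{\min}(\widehat H_t)^2}.
\]
By Theorem~\ref{thm:rs}, $\mathbb L(\eta_t)$ converges and $\liminf|\nabla\mathbb L(\eta_t)|=0$. A strictly convex function with a minimizer has compact sublevel sets. So a subsequence of $\eta_t$ tends to $\overline\eta$, hence $\mathbb L(\eta_t)\to\mathbb L(\overline\eta)$, and therefore $\eta_t\to\overline\eta$. In particular $\widehat H_t\to\overline H$.

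Now apply Theorem~\ref{thm:fabian} with $U_t=\eta_t-\overline\eta$, $\Phi_t=-\widehat H_t^{-1}$ and
\[
\Gamma_t=\widehat H_t^{-1}\int_0^1\nabla^2\mathbb L(\overline\eta+\tau U_t)\,d\tau,\qquad
V_t=\nabla l(\eta_t,x_t,y_t)-\nabla\mathbb L(\eta_t).
\]
The conditions on $V_t$ follow from $|V_t|\le2|T(x_t)|+2\E|T|$ and dominated convergence. In a well specified model $V=\overline H$.
\end{proof}

\section{Conclusion and future work}

The Fisher metric of MLR is a short linear combination of generative metrics at complex parameters. For independent and naive Bayes features and a fixed number of classes, this yields Amari's natural gradient to any relative accuracy at nearly the cost of a gradient, however ill conditioned the problem is. Low cost, convergence and Fisher efficiency are thus attained by a single natural gradient algorithm.

The results are theoretical. We have not optimized the exponents, analyzed rounding errors or run experiments, and the stated rank is below $d$ only when $d$ is very large. Two questions remain open. The first is whether the factor $s-1$ in Theorem~\ref{thm:many} can be lowered to $1+\varepsilon$ at a cost nearly linear in $d$ and polynomial in $s$ and $1/\varepsilon$. The second is whether Theorem~\ref{thm:main} extends to Markov and tree structured features with $B$ still referring to one feature.

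\begin{appendices}

\section{Proof of Proposition \ref{prop:integral}}\label{app:integral}

\begin{proof}
Let $z_1,\dots,z_s$ have positive real parts and sum $2$. The map $u\mapsto(q_1,\dots,q_m)$ has Jacobian $\prod_{y\le s}q_y$. Dirichlet's integral therefore gives
\[
\int_{\R^m}\frac{\exp(\sum_{y\le m}z_yu_y)}{(\sum_ce^{u_c})^2}\,du=\int\prod_{y=1}^sq_y^{z_y-1}\,dq=\prod_{y=1}^s\Gamma(z_y).
\]
For $z=z(\omega)$ the right side is integrable in $\omega$, by equation~\ref{eq:gamma}. Apply Fourier inversion and multiply by $e^{u_a+u_b}$ to obtain
\[
q_a(u)q_b(u)=\frac1{(2\pi)^m}\int\prod_y\Gamma(z_y(\omega))\,e^{(\theta(p)-\ii\omega)\T u}\,d\omega .
\]
Multiply by $TT\T$ and take expectations. Fubini's theorem applies by \textbf{R.1}.
\end{proof}

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}

We need a lower bound on the probability that a sum lands within a few steps of its mean, with no assumption on its covariance. We steer the sum like a Brownian bridge and pay for the steering in relative entropy. For this technique in continuous time see \cite{lehec}.

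\begin{lemma}\label{lem:ball}
Let $X_1,\dots,X_d\in\R^m$ be independent and centered, with $|X_j|\le1$. Then
\[
\Pr\big(|X_1+\dots+X_d|\le8m\big)\ge\tfrac14(d+1)^{-8m}.
\]
\end{lemma}

\begin{proof}
Let $C_j$ be the covariance of $X_j$, and put
\[
R_j=8mI+\sum_{i>j}C_i,\qquad Z_j=R_j^{-1}(X_1+\dots+X_j),\qquad\tau=\inf\{j:|Z_j|>1\}.
\]
Define a new law $\widetilde\Pr$ step by step. If $j\le\tau$, give $X_j$ the density $1-Z_{j-1}\T X_j\in[0,2]$ with respect to its original law. Otherwise keep the original law.

For $j\le\tau$ the new conditional mean of $X_j$ is $-C_jZ_{j-1}$, and
\[
Z_j-Z_{j-1}=R_j^{-1}(X_j+C_jZ_{j-1}).
\]
So $Z_{j\wedge\tau}$ is a martingale started at $0$. The conditional covariance of its $j$-th increment is at most
\[
2R_j^{-1}C_jR_j^{-1}\preceq4(R_j^{-1}-R_{j-1}^{-1}).
\]
This inequality follows from $C_j\preceq R_j$ and from $\lambda\le2\big(1-\frac1{1+\lambda}\big)$ on $[0,1]$. Summing, $\widetilde\E[Z_{j\wedge\tau}Z_{j\wedge\tau}\T]\preceq4R_j^{-1}$. In particular $\widetilde\Pr(\tau\le d)\le4\tr R_d^{-1}=\frac12$. The event $E$ of the statement contains $\{\tau>d\}$, so $\widetilde\Pr(E)\ge\frac12$.

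Use the chain rule for relative entropy, and bound each conditional term by the $\chi^2$ divergence $Z_{j-1}\T C_jZ_{j-1}$. This gives
\[
\mathrm{KL}(\widetilde\Pr\,\|\Pr)\le4\sum_j\tr(C_jR_{j-1}^{-1})\le4\sum_j\log\frac{\det R_{j-1}}{\det R_j}\le4m\log(d+1).
\]
The lemma follows from $\widetilde\Pr(E)\log(1/\Pr(E))\le\mathrm{KL}(\widetilde\Pr\,\|\Pr)+\log2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
\emph{Changing the tilt.} Let $g$ be an affine function of $T_j$ that is not almost surely zero. The gradient of $\log\E_\theta g^2$ in $\theta$ is $\E_\theta[g^2(w_j-\E_\theta w_j)]/\E_\theta g^2$. By \textbf{R.2} and Jensen's inequality its norm is at most $B\log3$. Hence $\E_\theta g^2\le3^{6B}\E_{\theta'}g^2$ whenever $|\theta|,|\theta'|<3$.

Write $f=f_0+\dots+f_d$, where $f_0$ is constant and $f_j$ is an affine function of $T_j$ centered under $\E_{\theta'}$. Since $f^2\le(d+1)\sum_jf_j^2$,
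\begin{equation}\label{eq:compare}
\E_\theta f^2\le(d+1)\,3^{6B}\,\E_{\theta'}f^2 .
\end{equation}
So it is enough to prove the proposition for one tilt.

\emph{The saddle point.} By Brouwer's theorem, the map $p\mapsto q(\E_{\theta(p)}u)$ has a fixed point $p^*$. Write $\theta^*=\theta(p^*)$, $\E_*=\E_{\theta^*}$ and $\mu^*=\E_*u$. The function
\[
\psi(u)=\log(q_aq_b)-(\theta^*)\T u=2\sum_yp_y^*\log q_y(u)
\]
has partial derivatives $2(p_y^*-q_y(u))$, so it is $3$-Lipschitz. Also $\psi(\mu^*)=2\sum_yp^*_y\log p^*_y\ge-2\log s$. Since $K(\theta^*)\ge K^*$,
\begin{equation}\label{eq:saddle}
\E_Q[q_aq_bf^2]=e^{K(\theta^*)}\E_*[e^{\psi(u)}f^2]\ge s^{-2}e^{K^*}\,\E_*\big[e^{-3|u-\mu^*|}f^2\big].
\end{equation}

\emph{Mass near the mean.} From now on probabilities refer to $\E_*$. Let $X_j=w_j-\E_*w_j$ and $h=B\log(12d)$. By \textbf{R.2}, for every affine function $g$ of $T_j$,
\begin{equation}\label{eq:tail}
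\E_*[g^2;|X_j|>h]\le\frac{\E_*g^2}{4d},\qquad\E_*[|X_j|;|X_j|>h]\le\frac h{4d}.
\end{equation}
The second bound uses that $\lambda e^{-\lambda/B}$ decreases for $\lambda\ge B$. Thus $\max_j|X_j|\le h$ with probability at least $3/4$. Conditionally on this event the $X_j$ are independent, with means of norm at most $h/(3d)$. Center them, divide by $2h$ and apply Lemma~\ref{lem:ball}. We find that the event
\[
E=\Big\{\max_j|X_j|\le h,\ |u-\mu^*|\le17mh\Big\}
\]
has probability $\delta\ge\frac3{16}(d+1)^{-8m}$.

\emph{Every direction keeps part of this mass.} Let $W=\E_*[f^2;|u-\mu^*|\le19mh]$. Draw $x$, and obtain $x'$ by resampling its $j$-th coordinate independently. Then $x'$ has the same law as $x$. If $x\in E$ and $|X_j'|\le h$, then $|u(x')-\mu^*|\le19mh$. Given $x$, the value $f(x')$ is an affine function of $T_j(x_j')$ with variance $\Var_*f_j$. So equation~\ref{eq:tail} gives $W\ge\frac34\delta\Var_*f_j$. Summing over $j$,
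\[
\Var_*f\le\frac{4d}{3\delta}W .
\]
Next integrate $(\E_*f)^2\le2f^2+2(f-\E_*f)^2$ over $E$. This gives $\delta(\E_*f)^2\le2W+2\Var_*f$. Altogether $\E_*f^2\le6dW/\delta^2$, and equation~\ref{eq:saddle} yields
\[
\E_Q[q_aq_bf^2]\ge\frac{\delta^2e^{-57mh}}{6ds^2}\,e^{K^*}\E_*f^2\ge e^{K^*-C\Lambda}\,\E_*f^2 .
\]
Equation~\ref{eq:compare} finishes the proof.
\end{proof}

\section{Proof of Proposition \ref{prop:freq}}\label{app:freq}

\begin{proof}
All expectations are $\E_\theta$. Let $X_j=w_j-\E w_j$, with covariance $\Sigma_j$, so that $\Sigma=\sum_j\Sigma_j$.

(a) Write $f=f_0+\dots+f_d$, with $f_0$ constant and $f_j$ a centered function of $x_j$. Let $\varphi_n=\E e^{-\ii\omega\T w_n}$, and note that $|\varphi_n|\le e^{-(1-|\varphi_n|^2)/2}$. By independence,
\[
\big|\E[e^{-\ii\omega\T u}f_if_j]\big|\le\sqrt{\E f_i^2\,\E f_j^2}\prod_{n\ne i,j}|\varphi_n|\le\sqrt{\E f_i^2\,\E f_j^2}\;e^{1-\Psi(\omega)^2/2}.
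\]
Sum over $i,j$ and apply Cauchy--Schwarz.

(b) We have $|\xi|\le1/(2B)$. Use $e^\lambda\le1+\lambda+\frac12\lambda^2e^{|\lambda|}$ and \textbf{R.2} with $g=\xi\T X_j$. This gives $\E e^{\xi\T X_j}\le1+\frac32\xi\T\Sigma_j\xi$. Multiply over $j$, and use $\frac32\xi\T\Sigma\xi\le1$.

(c) Let $X_j'$ be an independent copy of $X_j$. Then
\[
\Psi(\omega)^2=\sum_j\E\big[1-\cos\omega\T(X_j-X_j')\big]=\tfrac12\sum_j\E\big|1-e^{\ii\omega\T(X_j-X_j')}\big|^2 .
\]
Hence $\Psi$ is even and subadditive, and $\Psi(\omega)^2\le\omega\T\Sigma\omega$. In particular $\Psi$ is $1$-Lipschitz for $\|\cdot\|$.

Since $\lambda^2\le e^\lambda$ for $\lambda\ge0$, condition \textbf{R.2} gives
\[
\Sigma_j\preceq3B^2I,\qquad\E(\omega\T X_j)^4\le3B^2|\omega|^2\,\omega\T\Sigma_j\omega .
\]
Symmetrization multiplies the fourth moment by at most $8$. From $1-\cos\lambda\ge\lambda^2/2-\lambda^4/24$ we obtain
\begin{equation}\label{eq:local}
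\Psi(\omega)^2\ge\tfrac34\,\omega\T\Sigma\omega\qquad\text{for }|\omega|\le1/(2B).
\end{equation}

Start with the cube of side $2R$, centered at $0$, whose axes are eigenvectors of $\Sigma$. In each round, bisect all current boxes along a common axis on which their $\|\cdot\|$-length is greatest. Let $\rho$ be the $\|\cdot\|$-radius of the new boxes, and discard those whose center has $\Psi>R+\rho$. By the Lipschitz property, $\Psi>R$ throughout a discarded box. Stop as soon as $\rho\le1/(8s)$. This takes $O(\log(2dBR))$ rounds, and $\rho\ge1/(16s)$ in all of them.

It remains to count the boxes that survive a round. Cover the initial cube by $O((BR)^m)$ sets of Euclidean diameter $1/(2B)$. If two surviving centers $\omega,\omega'$ lie in the same set, then $\Psi(\omega-\omega')\le2(R+\rho)$, and equation~\ref{eq:local} gives $\|\omega-\omega'\|\le3(R+\rho)$.

Along an axis that has never been bisected, all centers have the same coordinate. Along any other axis the side is at least half of the longest side, so distinct coordinates are at least $\rho/\sqrt m$ apart in $\|\cdot\|$. Each set therefore contains $O((1+R/\rho)^m)=O(R^m)$ surviving centers. So $O((BR^2)^m)$ boxes survive each round.
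\end{proof}

\section{Proof of Proposition \ref{prop:limits}}\label{app:limits}

\begin{proof}
(a) Take $2n$ independent bits $x_i$, $i=\pm1,\dots,\pm n$, each of mean $1/(2n)$. Let $h=\log(40n^2)$ and
\[
u(x)=h\Big(\sum_i(10n+i)x_i-20n\Big),
\]
so that $B=11nh$. The logit vanishes exactly when the active bits form a pair $\{i,-i\}$, and otherwise $|u|\ge h$. Each such pair has probability at least $1/(11n^2)$.

For $c\in\R^n$, let $v_c^\pm$ be the direction corresponding to $\sum_{i=1}^nc_i(x_i\pm x_{-i})$. The function with the minus sign vanishes on every pair. Hence
\[
(v_c^+)\T Hv_c^+\ge\frac{|c|^2}{11n^2},\qquad(v_c^-)\T Hv_c^-\le e^{-h}|c|^2=\frac{|c|^2}{40n^2}.
\]
It follows that $c\mapsto(v_c^+)\T\widehat Hv_c^+-(v_c^-)\T\widehat Hv_c^-$ is positive definite on $\R^n$. A diagonal matrix contributes zero to this form, and a matrix of rank $r$ contributes a form of rank at most $2r$. Therefore $r\ge n/2=\Omega(B/\log B)$.

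(b) Take a 3-CNF formula with $d$ variables and $s-2$ clauses, and let $h=3(d+s)$. Class $1$ has logit $-h$ and class $s$ has logit $0$. Each clause is given a class with logit $h(1-n(x))$, where $n(x)$ is its number of true literals. The entry of $H$ for the intercept of class $1$ is $\E[q_1(1-q_1)]$.

If the formula is satisfiable, one satisfying assignment contributes at least $2^{-d}e^{-h}/(2s)$ to this entry. Otherwise $q_1\le e^{-2h}$ at every assignment. The ratio of the two bounds exceeds $4^{d+s}$, so the approximation decides satisfiability.
\end{proof}

\end{appendices}

\end{document}
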